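# Necessity of geometric structure in mixture proportion estimation: pointwise rates under null-set conditions are root-n or arbitrarily slow

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard guarantees for mixture proportion estimation rest on geometry: some ball, or some level set of a kernel function, must carry mass under the observed component and none under the unobserved one. We prove a converse. It applies to every irreducibility condition on a Polish space that involves the unobserved component only through its null sets, and it concerns pointwise rates, whose constants may depend on the distributions. If some estimator converges at some rate, however slow, then it defines a separable pseudometric, learnable from the data, in which Scott's condition holds. An estimator of Blanchard-Lee-Scott type in this pseudometric attains the rate $n^{-1/2}$, with no logarithmic factor. So under every such condition the best rate is either $n^{-1/2}$ or arbitrarily slow.

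When anchor sets range over an arbitrary family of Borel sets and the null sets of the observed component are known, we determine which case occurs. A rate exists if and only if an infinite sample from that component almost surely meets every member of the family that has positive mass. We give applications to semimetric spaces, learnable anchor sets and label noise.

**Keywords:** Mixture proportion estimation, universal rates, anchor sets, learned metrics, semimetric spaces.

## 1. Introduction and background

Let $G$ and $H$ be Borel probability measures on a Polish space $\mathcal X$, let $\kappa\in[0,1)$, and put
$$F=(1-\kappa)\cdot G+\kappa\cdot H .$$
In mixture proportion estimation (MPE) we observe two independent i.i.d. samples of size $n$, one from $F$ and one from $H$, and must estimate $\kappa$. Since $G$ might itself contain a multiple of $H$, some assumption is needed. Blanchard, Lee and Scott (BLS) gave a consistent estimator under the following one, and showed that it guarantees no rate (Blanchard et al., 2010).

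**Irreducibility condition 1** *There is no $\gamma>0$ with $G\ge\gamma H$.*

Call a measurable set $S$ an *anchor* for $(G,H)$ if $G(S)=0<H(S)$. Scott (2015) obtained a rate by asking for an anchor of a particular shape.

**Irreducibility condition 2** *On a separable metric space, $(G,H)$ satisfies Scott's condition if some open ball is an anchor. Equivalently, $\mathrm{supp}(H)\not\subset\mathrm{supp}(G)$.*

**Theorem 1 (Scott (2015); see Reeve and Kabán (2019a, Theorem 1))** *On $\mathbb R^d$, for each $\delta\in(0,1)$ there is an estimator $\hat\kappa$ with the following property. If some open ball of $H$-mass $\nu$ is an anchor, then with probability at least $1-\delta$,*
$$\kappa\le\hat\kappa\le\kappa+O\Big(\nu^{-1}\sqrt{(d\log n+\log(2/\delta))/n}\Big).$$

Later work varied the geometry. Ramaswamy et al. (2016) used a reproducing kernel Hilbert space. Reeve and Kabán (2019a) generalised the BLS construction, applied it to metric spaces of finite covering dimension and to random projections, and proposed semimetric spaces as a next step. Garg et al. (2021) used the level sets of a trained classifier.

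These conditions are all sufficient. In their exact forms they all give the rate $n^{-1/2}$ up to logarithms, and all involve $G$ only through its null sets. This leaves two questions. Could a condition of this kind give an intermediate rate? Could it give a rate with no geometry behind it, through an estimator unlike those of BLS?

For pointwise rates the answer to both is no, provided the geometry may be learned from the data. Section 2 proves this, and shows that one fixed geometry suffices when all the distributions have densities with respect to a common measure. Section 3 gives an explicit criterion when the null sets of $H$ are known. Sections 4 to 6 treat semimetric spaces, learnable anchor sets and several classes. We do not address assumptions that constrain the values of a density, such as smoothness (Reeve and Kabán, 2019b) or conditional independence (Hirose et al., 2026).

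The closest results in spirit are the classifications of distribution-dependent rates for supervised learning by Bousquet et al. (2021) and Hanneke and Moran (2026). The dividing line for MPE differs from theirs (Section 5). Several of our tools have precedents. Topological criteria for consistent testing appear in Dembo and Peres (1994), and tests are converted into predictors by Vadhan (2017) and Kothari and Livni (2018). Our pseudometric is a higher-order relative of the landmark embeddings of Balcan and Blum (2006) and the neighbourhood distance of Lovász and Szegedy (2010). The potential function in Section 2.1 resembles those of non-oblivious local search (Filmus and Ward, 2014).

## 2. A gap theorem for null-set conditions

We write $Q\sim Q'$ when two measures have the same null sets, and $d_{\rm TV}(Q,Q')\doteq\sup_A|Q(A)-Q'(A)|$. "Measurable" means universally measurable. Estimators are measurable and may be randomised.

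**Definition 1 (Null-set condition)** *A null-set condition is a set $\mathcal C$ of pairs of probability measures such that $(G,H)\in\mathcal C$ and $G'\sim G$ imply $(G',H)\in\mathcal C$. An instance of $\mathcal C$ is a triple $(G,H,\kappa)$ with $(G,H)\in\mathcal C$ and $\kappa\in[0,1)$.*

No regularity of $\mathcal C$ is assumed, and it may constrain $H$ in any way. Examples are Scott's condition, and the margin and kernel conditions in Reeve and Kabán (2019a) with zero tolerance ($\mu=0$ and $\beta=0$ in their notation). Any family $\mathcal S$ of Borel sets gives the example
$$\mathcal C(\mathcal S)\doteq\{(G,H):\text{ some }S\in\mathcal S\text{ is an anchor for }(G,H)\}.$$

**Definition 2 (Admitting a rate)** *$\mathcal C$ admits a rate if there are positive numbers $r_n\to0$ and estimators $T_n$ such that, for every instance, $\mathbb P[|T_n-\kappa|>r_n]\le1/4$ for all sufficiently large $n$.*

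How large $n$ must be may depend on the instance. Any guarantee $|T_n-\kappa|=O_{\mathbb P}(r_n)$ with instance-dependent constants meets this requirement, with $\sqrt{r_n}$ in place of $r_n$.

**Definition 3 (Learned metric)** *A probe sequence $\Psi=(\psi_j)_{j\ge1}$ consists of measurable functions $\psi_j:\mathcal X\times\mathcal X^j\to[0,1]$. For a probability measure $P$, define*
$$\rho_P(x,y)\doteq\sum_{j\ge1}2^{-j}\int|\psi_j(x,z)-\psi_j(y,z)|\,dP^j(z),$$
*and write $B_P(x,r)$ for the open balls of $\rho_P$.*

Two points are close if they interact with a random sample in the same way. Any countable family of measurable $[0,1]$-valued functions of $x$ and finitely many further points can be listed as a probe sequence, by adding dummy arguments and zero functions. We say "metric" although distinct points may be at distance zero.

**Lemma 2** *For every probe sequence and all probability measures $P,Q$:*

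1. *$\rho_P$ is a separable pseudometric and its open sets are measurable.*
2. *$|\rho_P-\rho_Q|\le2\,d_{\rm TV}(P,Q)$ everywhere.*
3. *If $Q\ll P$, then every $\rho_Q$-open set is $\rho_P$-open.*
4. *If $\Lambda\ll P^j$ is a finite measure, then $x\mapsto\int\psi_j(x,z)\,d\Lambda(z)$ is $\rho_P$-continuous.*

**Proof** The map $x\mapsto(2^{-j}\psi_j(x,\cdot))_j$ preserves distances into the $\ell_1$-sum of the separable spaces $L_1(P^j)$. Hence open sets are countable unions of balls, which are measurable. Part 2 follows from $d_{\rm TV}(P^j,Q^j)\le j\,d_{\rm TV}(P,Q)$ and $\sum_j j2^{-j}=2$. Finally, $\rho_P(x_k,x)\to0$ if and only if $\psi_j(x_k,\cdot)\to\psi_j(x,\cdot)$ in $P^j$-measure for every $j$. Convergence in measure passes to absolutely continuous finite measures, so bounded convergence gives parts 3 and 4. ■

We shall often use the following consequence of separability: for any probability measure $Q$ and $Q$-almost every $x$, all balls centred at $x$ have positive $Q$-mass.

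**Irreducibility condition 3** *$(G,H)$ satisfies Scott's condition in the metric learned by $\Psi$ if some open $\rho_P$-ball is an anchor, where $P=(G+H)/2$.*

By Lemma 2, nothing changes if we replace "ball" by "set", or $P$ by an equivalent measure such as the observable $(F+H)/2$.

**Theorem 3 (Gap theorem)** *For every null-set condition $\mathcal C$ on a Polish space, the following are equivalent.*

*(a) $\mathcal C$ admits a rate.*

*(b) There is one probe sequence $\Psi$ for which every pair in $\mathcal C$ satisfies condition 3.*

*(c) There are estimators $\hat\kappa=\hat\kappa_{n,\delta}$ such that $\mathbb P[\hat\kappa\ge\kappa]\ge1-\delta$ for all $G,H,\kappa$, and every instance of $\mathcal C$ has a constant $C$ for which*
$$\mathbb P\Big[\kappa\le\hat\kappa\le\kappa+C\sqrt{\log(2/\delta)/n}\Big]\ge1-\delta\qquad\text{for all }n\in\mathbb N,\ \delta\in(0,1).$$

*(d) There are statistics $\tilde\kappa_n,\hat s_n$ such that, for every instance, $\tilde\kappa_n-\kappa$ and $\hat s_n$ are $O_{\mathbb P}(n^{-1/2})$, and $(\tilde\kappa_n-\kappa)/\hat s_n$ converges in law to $N(0,1)$ if $\kappa>0$.*

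When these statements fail, convergence is arbitrarily slow: for every estimator and every $r_n\to0$, some instance has $\mathbb P[|T_n-\kappa|>r_n]>1/4$ for infinitely many $n$. The main content of the theorem is (a)⇒(b). Its proof constructs $\Psi$ explicitly from $(T_n)$ and $(r_n)$, but gives no effective bound on $C$.

The rate $n^{-1/2}$ cannot be improved, even when $G$ and $H$ are known. Let $a_n(\kappa)\doteq\mathbb P[|T_n-\kappa|\ge1/(8\sqrt n)]$. For $\kappa\in[1/4,1/2]$ and $\kappa'=\kappa+1/(4\sqrt n)$, the two mixtures have Kullback-Leibler divergence at most $(\kappa'-\kappa)^2/(\kappa(1-\kappa))\le1/(3n)$. Pinsker's inequality gives $a_n(\kappa)+a_n(\kappa')\ge1/2$. Hence $\int_{1/4}^{3/4}a_n\ge1/16$, and $a_n$ cannot tend to zero pointwise.

For distributions with densities, the theorem takes a simple form: a rate exists exactly when Scott's original condition holds after one fixed change of variable.

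**Corollary 4 (to Theorem 3)** *Let $\mathcal C$ be a null-set condition, and suppose that $G,H\ll\mu$ for all $(G,H)\in\mathcal C$, where $\mu$ is a fixed probability measure. The following are equivalent.*

1. *$\mathcal C$ admits a rate.*
2. *Some countable family of measurable sets contains an anchor for every pair in $\mathcal C$.*
3. *There is a measurable $\phi:\mathcal X\to[0,1]$ such that $(G\circ\phi^{-1},H\circ\phi^{-1})$ satisfies condition 2 for every pair in $\mathcal C$.*

**Proof** Assume 1. By Theorem 3 and Lemma 2, every pair has a $\rho_\mu$-open anchor, so a countable base of $\rho_\mu$ gives 2. Given a family $(B_j)$ as in 2, put $\phi\doteq\sum_j2\cdot3^{-j}\mathbb 1_{B_j}$. Each $B_j$ is the preimage of an open set, which gives 3. Given 3, the single probe $\psi_1(x,z)=\phi(x)$ verifies (b). ■

For example, the mere existence of an anchor yields no rate, even if $H$ is uniform on $[0,1]$, $G$ has a density, and the anchor is closed and has mass at least $1/2$. Indeed, given countably many sets of positive length, choose an open set $O$ of length at most $1/2$ that meets each in positive length, and let $G$ be uniform on $O$. None of the given sets is then an anchor.

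Without domination, the metric may have to be learned. The family of lines in $\mathbb R^2$ has finite VC dimension, so its condition admits a rate (Theorem 12). Given countably many sets $B_j$, each with at least two points, choose a line $\ell$ containing none of them. Let $H$ be non-atomic on $\ell$, and let $G$ consist of one atom in each $B_j\setminus\ell$. Then $\ell$ is an anchor, but no $B_j$ and no singleton is. So no fixed separable metric with measurable balls can serve.

### 2.1. From estimators to geometry

Let $t_n:\mathcal X^n\times\mathcal X^n\to[0,1]$, $n\in\mathbb N$, be measurable functions, which we regard as tests of $\kappa=0$. For $i\le n$ and $z\in\mathcal X^{2n-1}$, let $t_n^i(x,z)$ be the value of $t_n$ on the tuple obtained by inserting $x$ into $z$ at position $i$. We call the functions $t_n^i$ the *probes of $(t_n)$*.

Fix a pair $(G,H)$ and write $\beta_n(Q)\doteq\int t_n\,d(Q^n\otimes H^n)$.

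**Proposition 5** *Suppose that, for every $G'\sim G$ and every $\kappa\in(0,1)$,*
$$\beta_n(G')\le\tfrac14\quad\text{and}\quad\beta_n\big((1-\kappa)G'+\kappa H\big)\ge\tfrac34\quad\text{for all sufficiently large }n.\tag{1}$$
*Then $(G,H)$ satisfies condition 3 for the probes of $(t_n)$.*

Let $\mathcal D$ be the set of probability measures $Q\ll G$. It is convex, and complete under $d_{\rm TV}$. The first step finds one sample size that works for all of $\mathcal D$.

**Lemma 6** *Under (1) there are $G_0\in\mathcal D$, $\eta\in(0,1)$ and $m\in\mathbb N$ such that, for all $Q\in\mathcal D$,*
$$\beta_m\big((1-\eta)G_0+\eta H\big)-\beta_m\big((1-\eta)G_0+\eta Q\big)\ge\tfrac12 .$$

**Proof** The set $\mathcal D_+\doteq\{Q\in\mathcal D:Q\sim G\}$ is dense, since it contains $(1-u)Q+uG$ for all $Q\in\mathcal D$ and $u\in(0,1)$. It is the intersection over $k$ of the sets $\{Q:G(dQ/dG=0)<1/k\}$. These sets are open, because densities $q,q'$ satisfy
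$$G(q'=0)\le G(q\le u)+\|q-q'\|_{L_1(G)}/u\qquad\text{for all }u>0.$$
Thus $\mathcal D_+$ is a dense $G_\delta$ subset of $\mathcal D$.

Each $\beta_n$ is $n$-Lipschitz, so the sets
$$E_N\doteq\{Q\in\mathcal D:\beta_n(Q)\le1/4\text{ for all }n\ge N\}$$
are closed. By (1) they cover $\mathcal D_+$. By Baire's theorem some $E_N$ has non-empty interior, and therefore contains a closed ball with centre $G_0\in\mathcal D_+$ and radius $\eta\in(0,1)$. This ball contains $(1-\eta)G_0+\eta Q$ for every $Q\in\mathcal D$. Finally, use (1) to choose $m\ge N$ with $\beta_m((1-\eta)G_0+\eta H)\ge3/4$. ■

**Proof [Proof of Proposition 5]** Take $G_0,\eta,m$ from Lemma 6. For a probability measure $M$, put
$$g_M(x)\doteq\sum_{i=1}^m\int t_m^i(x,z)\,d(M^{m-1}\otimes H^m)(z).$$
By multilinearity, the derivative of $\beta_m$ at $M$ in the direction of a signed measure $\sigma$ is $\int g_M\,d\sigma$. For $Q\in\mathcal D$ and $s\in[0,1]$, define
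$$M_{s,Q}\doteq(1-\eta)G_0+\eta\big(sQ+(1-s)H\big),\qquad f_Q\doteq\eta\int_0^1g_{M_{s,Q}}\,ds .$$
The measure $M_0\doteq M_{0,Q}$ does not depend on $Q$. Integrating the derivative of $s\mapsto\beta_m(M_{s,Q})$ and applying Lemma 6 gives
$$\int f_Q\,dH-\int f_Q\,dQ=\beta_m(M_0)-\beta_m(M_{1,Q})\ge\tfrac12.\tag{2}$$

So $f_Q$ separates $H$ from $Q$ on average. To obtain an anchor, we need a $Q$ for which $f_Q$ is almost nowhere much larger than its $Q$-average. Such a $Q$ exists because $Q\mapsto f_Q$ is a gradient. Define
$$V(Q)\doteq\int_0^1\frac{\beta_m(M_{s,Q})-\beta_m(M_0)}{s}\,ds .$$
Since $\beta_m$ is $m$-Lipschitz, $V$ is bounded by $m$ and is $m$-Lipschitz on $\mathcal D$. For $Q_u=Q+u(Q'-Q)$, the numerator in $V(Q_u)$ is a polynomial in $s$ and $su$ with no constant term, so we may differentiate under the integral. As $\partial_uM_{s,Q_u}=\eta s(Q'-Q)$, the factors of $s$ cancel and
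$$\frac{d}{du}V(Q_u)\Big|_{u=0}=\int f_Q\,dQ'-\int f_Q\,dQ.\tag{3}$$

Ekeland's principle (Ekeland, 1974) states that, for a bounded continuous function $V$ on a complete metric space and any $\varepsilon>0$, some point $Q_*$ satisfies $V(Q)\le V(Q_*)+\varepsilon\, d(Q,Q_*)$ for all $Q$. Apply it on $\mathcal D$ with $\varepsilon=1/4$, and put $f\doteq f_{Q_*}$ and $c\doteq\int f\,dQ_*$. The measure $Q_*+u(Q'-Q_*)$ is within distance $u$ of $Q_*$, so (3) yields
$$\int f\,dQ'\le c+\tfrac14\qquad\text{for all }Q'\in\mathcal D.\tag{4}$$

Let $U\doteq\{f>c+1/4\}$. If $G(U)>0$, then $Q'=G(\cdot\mid U)$ contradicts (4). Hence $G(U)=0$. By (2) we have $\int f\,dH\ge c+1/2$, so $H(U)>0$.

It remains to show that $U$ is open. We have
$$f=\eta\sum_{i=1}^m\int t_m^i(\cdot,z)\,d\Lambda(z),\qquad\Lambda\doteq\int_0^1M_{s,Q_*}^{m-1}\otimes H^m\,ds .$$
For $P=(G+H)/2$ we have $\Lambda\ll P^{2m-1}$. By Lemma 2, $f$ is $\rho_P$-continuous, and so $U$ is an open anchor. ■

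### 2.2. From geometry to estimators

Fix a probe sequence and let $P\doteq(F+H)/2$. In this subsection each sample has size $3n$. We split the data into three independent parts:

- *landmarks* $Z_1,\dots,Z_n$ with law $P$, obtained by tossing a fair coin to choose between the $i$th points of the two samples;
- *centres* $Y_1,\dots,Y_n$ with law $H$;
- $n$ further points from each sample, with empirical measures $\hat F$ and $\hat H$.

For $J\le n$, form $b=\lfloor n/J\rfloor$ disjoint blocks $Z^{(1)},\dots,Z^{(b)}$ of $J$ landmarks each, and put
$$\hat\rho_J(x,y)\doteq\frac1b\sum_{a=1}^b\sum_{j=1}^J2^{-j}\big|\psi_j(x,Z^{(a)}_{1:j})-\psi_j(y,Z^{(a)}_{1:j})\big| .$$
This is an average of $b$ independent variables in $[0,1]$ whose mean is within $2^{-J}$ of $\rho_P(x,y)$. By Hoeffding's inequality, for all $x,y$ and all $t\ge2^{1-J}$,
$$\mathbb P\big[|\hat\rho_J(x,y)-\rho_P(x,y)|\ge t\big]\le2\exp\big(-\lfloor n/J\rfloor t^2/2\big).\tag{5}$$

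For $i\le n$ and $1\le l\le\log_2n$, let
$$B_{il}\doteq\{x:\hat\rho_{l+1}(x,Y_i)<3\cdot2^{-l}\},\qquad\epsilon_{il}\doteq\sqrt{\log(24\,i^2l^2/\delta)/n}.$$
Our BLS-type estimator is
$$\hat\kappa_\Psi\doteq\min\left\{\min_{i,l}\left(\frac{\hat F(B_{il})^{1/2}+\epsilon_{il}}{\big(\hat H(B_{il})^{1/2}-\epsilon_{il}\big)_+}\right)^2,\ 1\right\}.$$
It evaluates the probes polynomially many times, and only on tuples of $O(\log n)$ points.

**Theorem 7** *For all $G,H,\kappa$ we have $\mathbb P[\hat\kappa_\Psi\ge\kappa]\ge1-\delta/2$. Suppose also that, for some $x_0\in\mathcal X$, $\nu>0$ and $\lambda=2^{-l}$ with $l\in\mathbb N$,*
$$G(B_P(x_0,5\lambda))=0,\qquad H(B_P(x_0,\lambda))\ge\nu,\qquad\Big\lfloor\frac n{l+1}\Big\rfloor\ge\frac{2\log(16n/\delta)}{\lambda^2}.$$
*Let $k\doteq\lceil\log(4/\delta)/\nu\rceil$. Then, with probability at least $1-\delta$,*
$$\kappa\le\hat\kappa_\Psi\le\kappa+13\sqrt{\frac{\log(24\,k^2l^2/\delta)}{n\nu}} .$$

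No covering number appears, because any point of the inner ball can serve as a centre. Ashlagi et al. (2026) use a large ratio of radii to similar effect in classification.

**Proof** The mean $\hat p$ of $n$ independent Bernoulli($p$) variables satisfies $\mathbb P[|\sqrt{\hat p}-\sqrt p|\ge t]\le2e^{-nt^2}$ (Okamoto, 1958). Condition on the landmarks and centres. Outside an event of probability at most $\sum_{i,l}\delta/(6i^2l^2)\le\delta/2$, we have for all indices
$$|\hat F(B_{il})^{1/2}-F(B_{il})^{1/2}|\le\epsilon_{il},\qquad|\hat H(B_{il})^{1/2}-H(B_{il})^{1/2}|\le\epsilon_{il}.\tag{6}$$
Since $F\ge\kappa H$, (6) implies $\hat\kappa_\Psi\ge\kappa$.

For the upper bound, put $\epsilon\doteq\sqrt{\log(24k^2l^2/\delta)/n}\ge n^{-1/2}$. We may assume $\epsilon<\sqrt\nu/13$, since otherwise the bound is at least 1. Then $k\le n$. The hypothesis on $n$ also gives $l\le\log_2n$.

With probability at least $1-\delta/4$, some $i\le k$ has $Y_i\in B_P(x_0,\lambda)$. Fix the first such $i$ and let
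$$W\doteq\{x:|\hat\rho_{l+1}(x,Y_i)-\rho_P(x,Y_i)|\ge\lambda\}.$$
By (5) and Fubini's theorem, the expectation of $(G+H)(W)$ over the landmarks is at most $\delta/(4n)$. Hence $(G+H)(W)\le1/n$ with probability at least $1-\delta/4$. The triangle inequality gives
$$B_P(x_0,\lambda)\setminus W\subset B_{il}\subset B_P(x_0,5\lambda)\cup W.$$
So $G(B_{il})\le1/n$ and $h\doteq H(B_{il})\ge\nu-1/n$. Together with (6), this gives
$$\sqrt{\hat\kappa_\Psi}\le\frac{\sqrt{\kappa h}+3\epsilon}{\sqrt h-2\epsilon}\le\sqrt\kappa+\frac{5\epsilon}{\sqrt\nu-3\epsilon}\le\sqrt\kappa+\frac{13\epsilon}{2\sqrt\nu}.$$
The claim follows because $\sqrt{\hat\kappa_\Psi}+\sqrt\kappa\le2$. ■

A stronger penalty on the index selects a single ball and yields a normal limit. Let $R_1,R_2,\dots$ be independent and uniform on $(0,1)$, and put
$$\hat B_i\doteq\{x:\hat\rho_{\lceil\log_2n\rceil}(x,Y_i)<R_i\}.$$
Call $i\le n$ *admissible* if $\hat H(\hat B_i)\ge n^{-1/8}$. Choose the first admissible $i$ that minimises
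$$\hat F(\hat B_i)/\hat H(\hat B_i)+i\,n^{-1/8}.$$
For this $i$, set
$$\hat h\doteq\hat H(\hat B_i),\qquad\tilde\kappa\doteq\hat F(\hat B_i)/\hat h,\qquad\hat s^2\doteq\tilde\kappa(1+\tilde\kappa-2\tilde\kappa\hat h)/(n\hat h).$$
If there is no admissible index, set $\tilde\kappa=\hat s=1$.

**Theorem 8** *Suppose that $(G,H)$ satisfies condition 3 for $\Psi$. If $0<\kappa<1$, then $\hat s=O_{\mathbb P}(n^{-1/2})$ and $(\tilde\kappa-\kappa)/\hat s$ converges in law to $N(0,1)$. If $\kappa=0$, then $\mathbb P[\tilde\kappa=\hat s=0]\to1$.*

The proof is in Appendix A.

### 2.3. Proof of Theorem 3

Assume (a), and let $t_n$ be the conditional probability, given the data, that $T_n>r_n$. Since $\mathcal C$ is a null-set condition and $r_n\to0$, (1) holds for every $(G,H)\in\mathcal C$. Proposition 5 gives (b), with $\Psi$ the probes of $(t_n)$.

Assume (b), and use the estimators of Section 2.2 with $\lfloor n/3\rfloor$ in place of $n$, returning 1 if the sample is too small to define them. Theorem 8 gives (d).

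For (c), fix an instance. It has an anchor $U$ that is open for $\rho_P$, where $P=(F+H)/2$. Choose $x_0\in U$ all of whose balls have positive $H$-mass, and then $l$ with $B_P(x_0,5\cdot2^{-l})\subset U$. Theorem 7 applies with $\nu=H(B_P(x_0,2^{-l}))$, and gives the required bound whenever its hypothesis on the sample size holds. When that hypothesis fails, $n\le C'\log(2/\delta)$ for some $C'$ depending only on $l$. The upper bound is then trivial once $C\ge\sqrt{C'}$.

Finally, each of (c) and (d) implies (a) with $r_n=n^{-1/3}$. ■

## 3. Example: MPE when the null sets of H are known

Suppose that $H$ is known to be equivalent to a given probability measure $\mu$. This is so if $H$ is known to have a positive density on $\mathbb R^d$, or if $H$ is a known null distribution. In this setting the two sides of the gap can be told apart without reference to estimators or metrics.

**Theorem 9 (Hitting criterion)** *Let $\mu$ be a probability measure on a Polish space and $\mathcal S$ any family of Borel sets. The following are equivalent.*

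1. *$\{(G,H)\in\mathcal C(\mathcal S):H\sim\mu\}$ admits a rate, and hence the rate $n^{-1/2}$.*
2. *$\{(G,H)\in\mathcal C(\mathcal S):H=\mu\}$ admits a rate.*
3. *$\mu^{\mathbb N}$-almost every sequence meets every $S\in\mathcal S$ with $\mu(S)>0$.*

Statement 3 asks for one exceptional null set for the whole family. It does not ask for convergence of empirical frequencies.

**Proof** Clearly 1 implies 2.

*2 implies 3.* Take $\Psi$ from Theorem 3. For $u\in\mathcal X^{\mathbb N}$, let $G_u\doteq\sum_i2^{-i}\delta_{u_i}$, and let $\rho_u$ be the learned metric for $(G_u+\mu)/2$. Define $\rho_{u,k}$ in the same way, with $\delta_{u_i}$ replaced by $\mu$ for all $i>k$. It depends only on $u_1,\dots,u_k$, and $|\rho_u-\rho_{u,k}|\le2^{-k}$ by Lemma 2.

Fix $u_1,\dots,u_k$. For $\mu$-almost every $x$, all $\rho_{u,k}$-balls centred at $x$ have positive $\mu$-mass. For such $x$, the remaining coordinates almost surely satisfy $\inf_{i>k}\rho_{u,k}(x,u_i)=0$. Applying Fubini's theorem and letting $k\to\infty$, we find that almost every $u$ satisfies
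$$\inf_i\rho_u(x,u_i)=0\quad\text{for $\mu$-almost every }x.$$
For such $u$, every $\rho_u$-open set of positive $\mu$-mass contains an atom of $G_u$. So $(G_u,\mu)$ violates condition 3, and cannot belong to $\mathcal C(\mathcal S)$. This says that $u$ meets every $S\in\mathcal S$ with $\mu(S)>0$.

*3 implies 1.* By inner regularity there is a closed set $K\subset\mathcal X^{\mathbb N}$ with $\mu^{\mathbb N}(K)>0$, all of whose members have the property in 3. For $k\ge0$ and $z\in\mathcal X^k$, define
$$w_k(z)\doteq\mu^{\mathbb N}\{u:(z,u)\in K\}.$$
Then $w_0>0$ and $w_k(z)=\int w_{k+1}(z,x)\,d\mu(x)$. We take the functions $(x,z)\mapsto w_{k+1}(z,x)$ as probes.

Let $H\sim\mu$, and let $S\in\mathcal S$ be an anchor for $(G,H)$. Put
$$A_k\doteq\Big\{z\in\mathcal X^k:\ w_k(z)>0,\ \int w_{k+1}(z,x)\,dG(x)=0\Big\}.$$
We claim that $G^k(A_k)>0$ for some $k\ge0$.

Suppose not. Generate a random sequence as follows: given $z=(z_1,\dots,z_k)$, draw $z_{k+1}$ from $G$ conditioned on $\{x:w_{k+1}(z,x)>0\}$. By induction, the law of $(z_1,\dots,z_k)$ is absolutely continuous with respect to $G^k$ and is concentrated on $\{w_k>0\}$. It therefore gives no mass to $A_k$, and the next step is almost surely well defined. Almost surely the resulting sequence avoids $S$, and each of its prefixes extends to a member of $K$. As $K$ is closed, the sequence lies in $K$. But every member of $K$ meets $S$. This contradiction proves the claim.

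For such a $k$, the non-negative function
$$f(x)\doteq\int_{A_k}w_{k+1}(z,x)\,dG^k(z)$$
is continuous in the learned metric, by Lemma 2. It satisfies $\int f\,dG=0$ and $\int f\,d\mu=\int_{A_k}w_k\,dG^k>0$. Hence $\{f>0\}$ is an open anchor for $(G,H)$, and Theorem 3 applies. ■

**Corollary 10**

1. *Let $\mathcal S$ consist of the translates of a closed set $A\subset\mathbb R/\mathbb Z$ of positive length. Then $\mathcal C(\mathcal S)$ admits a rate if and only if the condition obtained by also fixing $H$ to be uniform does and, in addition, the unrestricted condition satisfies Theorem 3(b). With $H$ uniform, a rate exists if and only if $A$ has non-empty interior.*
2. *In $\ell_2$, the condition that some open ball is an anchor admits the rate $n^{-1/2}$. The condition that some closed ball is an anchor admits no rate.*

**Proof** In part 1, the first assertion is immediate from Theorem 3, and we use Theorem 9 for the second. If $A$ has interior, then every dense sequence meets all its translates. If it does not, then for any sequence $(u_i)$ Baire's theorem gives $\theta\notin\bigcup_i(u_i-A)$, and the sequence misses $\theta+A$.

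For open balls in part 2, take as probes the indicators of a countable base. For closed balls, list the open intervals with rational endpoints and length at most 1 as $U_1,U_2,\dots$. Map $[0,1]$ into the unit sphere of $\ell_2$ by
$$\gamma_i(s)\doteq2^{-i}\,\mathrm{dist}(s,\mathbb R\setminus U_i)\quad(i\ge1),\qquad\gamma_0(s)\doteq\Big(1-\sum_{i\ge1}\gamma_i(s)^2\Big)^{1/2}.$$
Let $\mu$ be the image of Lebesgue measure. Given a closed set $A\subset[0,1]$, let $v_i=-2^{-i}$ when $U_i\cap A=\emptyset$, and let all other coordinates of $v$ be zero. Then $\langle v,\gamma(s)\rangle\ge0$ exactly when $s\in A$. So the closed ball with centre $v$ and radius $(1+\|v\|^2)^{1/2}$ has preimage $A$. Every sequence in $[0,1]$ misses some closed set of positive length, so the hitting criterion fails. ■

## 4. Example: MPE on semimetric spaces

A semimetric is a symmetric non-negative function $d$ that vanishes exactly on the diagonal. It need not satisfy the triangle inequality. Write $B_d(z,r)\doteq\{x:d(z,x)<r\}$. Reeve and Kabán (2019a) suggested such spaces as a route to graph and tree data. Their hypotheses for metric spaces, finite covering dimension and a margin, do not suffice here. Neither is needed if the centre of an anchor ball can be sampled.

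**Theorem 11**

1. *Let $d:\mathcal X\times\mathcal X\to[0,\infty)$ be any measurable function. Consider the condition that the centres of $d$-balls that are anchors form a set of positive $(G+H)$-measure. This condition admits the rate $n^{-1/2}$.*
2. *There is a bounded Borel semimetric $d$, with $\epsilon$-covering numbers $O(1/\epsilon)$, for which the condition "$G(B_d(z,3))=0$ and $H(B_d(z,2))=1$ for some $z$" admits no rate.*

**Proof** For part 1, take the probes $\mathbb 1\{d(z,x)<r\}$ with $r$ rational, and let $P=(G+H)/2$. An anchor ball remains an anchor when its radius is decreased slightly. So there are a rational $r$ and a set $E$ with $P(E)>0$ such that $B_d(z,r)$ is an anchor for all $z\in E$. The function
$$f(x)\doteq\int_E\mathbb 1\{d(z,x)<r\}\,dP(z)$$
is $\rho_P$-continuous and satisfies $\int f\,dG=0<\int f\,dH$. Hence $\{f>0\}$ is an open anchor, and Theorem 3 applies.

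For part 2, let $\mathcal X=[0,1]\cup[2,3]$, and let $z\mapsto(u_i(z))_i$ be a Borel surjection from $[2,3]$ onto $[0,1]^{\mathbb N}$. Within each interval let $d$ be the usual distance. For $z\in[2,3]$ and $x\in[0,1]$, set $d(z,x)=d(x,z)=3$ if $x$ is one of the points $u_i(z)$, and 1 otherwise. Let $\mu$ be uniform on $[0,1]$. For $z\in[2,3]$, the ball $B_d(z,3)=B_d(z,2)$ has $\mu$-mass 1. Every sequence in $[0,1]$ misses one of these balls, so Theorem 9 excludes any rate, even when $H=\mu$ is known. ■

## 5. Example: MPE with learnable anchor sets

Call a family $\mathcal S$ of Borel sets *learnable at some rate* if there are positive $r_n\to0$ and a measurable learning rule with the following property. For every $S\in\mathcal S$ and every distribution $D$, the rule trained on $n$ points from $D$ labelled by $\mathbb 1_S$ has expected error $O(r_n)$. The constant may depend on $S$ and $D$. This is a statement about clean labels, which MPE does not provide.

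**Theorem 12** *If $\mathcal S$ is learnable at some rate, then $\mathcal C(\mathcal S)$ satisfies statements (a) to (d) of Theorem 3.*

**Proof** We construct tests. Given two samples of size $2n$ or $2n+1$, form $2n$ labelled examples: for each index, a fair coin selects either the point of the first sample with label 0, or the point of the second with label 1. Train on the first $n$ examples. Reject if the resulting classifier errs on any of the next $k_n\doteq\min\{n,\lceil r_n^{-1/2}\rceil\}$ examples. The test function is the probability of rejection given the samples.

Let $S\in\mathcal S$ be an anchor for $(G,H)$, and draw the second sample from $H_S\doteq H(\cdot\mid S)$. If the first sample comes from $G'\sim G$, then the labels agree with $\mathbb 1_S$, and the rejection probability is $O(k_nr_n)\to0$. If it comes from $(1-\kappa)G'+\kappa H_S$ with $\kappa>0$, then every classifier has error at least $\kappa/2$, and the rejection probability tends to 1.

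Proposition 5 therefore gives an anchor for $(G,H_S)$ that is open for $\rho_{(G+H_S)/2}$. It is also an anchor for $(G,H)$, and it is open for $\rho_{(G+H)/2}$ by Lemma 2. This proves (b). ■

Bousquet et al. (2021) show that a class which is measurable in their sense and has no infinite Vapnik-Chervonenkis-Littlestone tree is learnable at rate $1/n$. Theorem 12 covers all these classes, some of which are not countable unions of VC classes. Its converse fails. The family of all subsets of $\mathbb N$ has such a tree and is not learnable at any rate, yet it admits the rate $n^{-1/2}$ for MPE by Corollary 4.

## 6. Label noise with several classes

Suppose that we observe $n$ points from each of the distributions
$$P_a=\sum_{j=1}^L\Pi_{aj}Q_j,\qquad a=1,\dots,L,$$
where $L\ge2$, and both the row-stochastic matrix $\Pi$ and the class distributions $Q_j$ are unknown. This is the mutual contamination model, which includes multiclass label noise (Katz-Samuels et al., 2019). One learned metric serves all the classes, so a rate for MPE gives the parametric rate for the whole matrix.

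**Theorem 13** *Let $\mathcal C$ be a null-set condition that admits a rate. There is an estimator $\hat\Pi$ with the following property. If $\Pi$ is invertible and $\big(\frac1{L-1}\sum_{k\ne j}Q_k,\ Q_j\big)\in\mathcal C$ for every $j$, then $\hat\Pi$ is within $O_{\mathbb P}(n^{-1/2})$ of $\Pi$, up to a permutation of the columns.*

The proof is in Appendix B.

Corollary 4 and Theorem 9 identify the side of the gap explicitly when the model is dominated, or when the null sets of $H$ are known. It remains open to find a comparably explicit criterion for $\mathcal C(\mathcal S)$ when neither holds.

## Appendix A. Proof of Theorem 8

Regard the centres and radii as the first $n$ terms of an infinite i.i.d. sequence $(Y_i,R_i)$, and put $B_i\doteq B_P(Y_i,R_i)$.

**Lemma 14** *Fix a probability measure $Q$. For almost every sequence $(Y_i,R_i)$ and every $i$, we have $Q(\hat B_i\triangle B_i)\to0$ in probability over the landmarks. If moreover $Q(B_i)=0$, then $Q(\hat B_i)=o_{\mathbb P}(1/n)$.*

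**Proof** Given $Y_i$, only countably many spheres centred at $Y_i$ have positive $Q$-mass. Almost surely the sphere of radius $R_i$ is not among them. The first claim then follows from (5) and dominated convergence.

Almost surely we also have $R_i\ne\sup\{r:Q(B_P(Y_i,r))=0\}$. So if $Q(B_i)=0$, then $Q(B_P(Y_i,R_i+t))=0$ for some $t>0$. By (5), for large $n$,
$$\mathbb E\,Q(\hat B_i)\le2\exp\big(-\lfloor n/\lceil\log_2n\rceil\rfloor\,t^2/2\big)=o(1/n).\qquad\blacksquare$$

**Proof [Proof of Theorem 8]** Almost surely $H(B_i)>0$ for all $i$. Each $B_i$ lies inside a fixed open anchor with the same positive probability. Hence the first index $I$ with $G(B_I)=0$ is almost surely finite. Condition on a sequence $(Y_i,R_i)$ with these properties for which Lemma 14 holds for both $G$ and $H$. Put $h\doteq H(B_I)$.

By Hoeffding's inequality and a union bound, with probability tending to 1 the measures $\hat F$ and $\hat H$ are within $n^{-1/3}$ of $F$ and $H$ on all the sets $\hat B_i$, $i\le n$. Write $q_i\doteq\hat F(\hat B_i)/\hat H(\hat B_i)$. Then:

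- every admissible $i$ has $q_i\ge\kappa-2n^{-5/24}$ on this event, since $F\ge\kappa H$;
- $I$ is admissible with probability tending to 1, and $q_I=\kappa+O_{\mathbb P}(n^{-1/3})$;
- for each $i<I$, $q_i$ converges in probability to $\kappa+(1-\kappa)G(B_i)/H(B_i)>\kappa$.

Consecutive penalties differ by $n^{-1/8}$, which tends to zero more slowly than $n^{-5/24}$. So $I$ is selected with probability tending to 1.

If $\kappa=0$, then $F(\hat B_I)=o_{\mathbb P}(1/n)$, and $\hat F(\hat B_I)=0$ with probability tending to 1.

Now let $0<\kappa<1$. Given the landmarks, $\hat F(\hat B_I)-\kappa\hat H(\hat B_I)$ is an average of $n$ bounded i.i.d. variables. Their mean is $(1-\kappa)G(\hat B_I)=o_{\mathbb P}(1/n)$, and their variance converges in probability to $\kappa h(1+\kappa-2\kappa h)>0$. By the Berry-Esseen theorem and Slutsky's lemma, $\sqrt n(\tilde\kappa-\kappa)$ converges in law to $N(0,\sigma^2)$, where
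$$\sigma^2=\kappa(1+\kappa-2\kappa h)/h.$$
Also $n\hat s^2\to\sigma^2$ in probability. This proves the claims conditionally on $(Y_i,R_i)$, and dominated convergence removes the conditioning. ■

## Appendix B. Proof of Theorem 13

**Proof** We combine the selection rule of Appendix A with the volume maximisation of Winter (1999). Take $\Psi$ from Theorem 3, and draw both landmarks and centres from $P\doteq L^{-1}\sum_aP_a$. As $\Pi$ has no zero column, $P\sim\sum_jQ_j$. So for each $j$ there is a $\rho_P$-open set with positive $Q_j$-mass that is null for all other classes.

For a set $B$ with $P(B)>0$, let $v(B)\doteq(P_a(B))_{a\le L}$ and $u(B)\doteq v(B)/\|v(B)\|_1$. Let $\bar\Pi$ be $\Pi$ with its columns scaled to sum to 1. The vector $u(B)$ is a convex combination of the columns of $\bar\Pi$, and the $j$th weight is positive exactly when $Q_j(B)>0$. Hence for any $L$ such sets there is a column-stochastic matrix $A$ with
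$$|\det(u(B^1),\dots,u(B^L))|=|\det\bar\Pi|\,|\det A|\le|\det\bar\Pi|.$$
The last step is Hadamard's inequality. Equality holds exactly when $A$ is a permutation matrix, that is, when each set is charged by only one class and all classes occur. Call such a tuple *pure*.

Form random balls and their empirical versions as in Appendix A, and arrange them in consecutive groups of $L$. Almost surely every ball has positive $P$-mass. Each group is pure with the same positive probability, so the index $I$ of the first pure group is almost surely finite. Condition on the centres and radii, and apply Lemma 14 to each $Q_j$.

Let $\hat v$ and $\hat u$ be the empirical versions of $v$ and $u$, computed on the empirical balls from held-out data. Call a group admissible if all its vectors satisfy $\|\hat v\|_1\ge n^{-1/8}$. Select the admissible group $i$ that maximises $|\det(\hat u^1,\dots,\hat u^L)|-i\,n^{-1/8}$.

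With probability tending to 1, all empirical masses are accurate to within $n^{-1/3}$. On that event every admissible group has absolute determinant at most $|\det\bar\Pi|+O(n^{-5/24})$. Group $I$ is admissible with probability tending to 1, and its value is $|\det\bar\Pi|+O_{\mathbb P}(n^{-1/3})$. The values of the finitely many earlier groups converge in probability to limits strictly below $|\det\bar\Pi|$. So group $I$ is selected with probability tending to 1.

Let $\hat V$ be the matrix whose columns are the vectors $\hat v$ of the selected group. By Lemma 14 and Chebyshev's inequality, after permuting columns,
$$\hat V=\Pi D_n+O_{\mathbb P}(n^{-1/2}),$$
where $D_n$ is diagonal and converges in probability to a positive diagonal matrix. The map $\Phi(V)\doteq V\,\mathrm{diag}(V^{-1}\mathbf 1)$ is smooth on invertible matrices and commutes with column permutations. Since $\Pi\mathbf 1=\mathbf 1$, it satisfies $\Phi(\Pi D)=\Pi$ for every invertible diagonal $D$. Hence $\hat\Pi\doteq\Phi(\hat V)$, defined arbitrarily when no group is admissible or $\hat V$ is singular, has the required property. ■
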